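# The smallest subpopulation size for testing homogeneity in high-dimensional logistic regression with unknown Gaussian designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kim, Lee and Park developed tests of the homogeneity and the significance of a covariate effect across $G$ subpopulations in sparse logistic regression. Their theory requires every subpopulation to have many more than $G^{7/2}$ observations. We study how small the subpopulations can be when $G\to\infty$ and the goal is to detect a fixed root-mean-square departure $\rho$ from the null hypothesis. The covariates are centered Gaussian, and each subpopulation has its own unknown covariance matrix with eigenvalues in $[1,\kappa]$. The coefficient vectors lie in a fixed Euclidean ball, involve at most $s$ of the $p\le e^{\sqrt G}$ covariates, and have at most $\tilde s\ge G^2$ unequal pairs. When $\log s\ll\log G\ll\min(s,\tilde s/G^2)$, we prove that the smallest sufficient size for either test is $\log(1/\rho)/\operatorname{artanh}(\kappa^{-1/2})+O(\log\log(1/\rho))$. This does not depend on the dimension or the sparsity. The lower bound constructs two populations of regression models whose samples of a given size are exponentially close in total variation. The upper bound uses Chebyshev approximation, together with a proof that four observations suffice to correct the attenuation caused by the logistic link. If $G$ is only polynomial in $\min(s,\tilde s/G^2)$, no fixed size detects small departures. If $\log G\gg s\log s$, the smallest size is two.

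---

Pharmacogenomic data divide naturally into tumor types, and finer classifications produce more subpopulations with fewer samples in each. Motivated by such data, Kim, Lee and Park [1] considered a separate high-dimensional logistic regression in each of $G$ subpopulations. Writing $\theta_g$ for the coefficient of a given covariate in subpopulation $g$, they tested

$$H_0:\theta_1=\cdots=\theta_G=c\quad\text{vs}\quad H_1:\text{not }H_0, \tag{1}$$

with $c$ unspecified (homogeneity) or $c=0$ (significance). Their method shares information through a fused group Lasso, and then corrects its bias by approximately inverting an information matrix within each subpopulation. Small subpopulations are a main reason for the method, yet its chi-squared approximation is proved under $G^{7/2}=o(\min_g n_g)$, where $n_g$ is the size of subpopulation $g$. This raises the question of how far a large number of subpopulations can make up for their small size.

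Existing theory does not answer this question. Debiased inference [2,3], its minimax theory [4,5] and integrative tests across studies [6] concern samples that are larger than the number of relevant covariates. In panel data, higher-order orthogonalization allows $G$ to be any fixed power of the subpopulation size when the nuisance dimension is bounded [7]. Approximate functional differencing and operator inversion address short panels [8,9]. These panel methods condition on the covariates. When a subpopulation has fewer observations than free nuisance coefficients, however, the tested covariate lies in the span of the others, and one must use the randomness of the design.

The closest work in that direction is by Kong and Valiant [10]. They estimated the signal strength of a single population from a sublinear sample by replacing the inverse covariance with a polynomial. Verzelen and Gassiat [11] gave an impossibility result for unknown covariance, and Chen et al. [12] developed related moment methods for generalized linear models. Many small samples have been studied for finite mixtures of linear regressions with isotropic covariates [13] and for populations of binomial parameters [14]. In the latter problem the number of trials also limits the attainable accuracy.

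In this study, the subpopulation size $m$ stays fixed while the number of relevant covariates may diverge. We assume Gaussian covariates with unknown covariance matrices of condition number at most $\kappa$, and coefficient vectors of bounded Euclidean norm. Put

$$q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$

Suppose that $G$ is superpolynomial in the number of relevant covariates but subexponential in the number of unfused ones. We show that the smallest detectable departure from (1) is then $q^{m/2}$, up to a polynomial factor in $m$. To our knowledge, neither bound was previously known.

The main difficulty is the lower bound. Matching finitely many moments, as in [10,15], makes two subpopulations only polynomially close, and such a difference becomes visible when $G$ is superpolynomial. We instead find an exact differential-difference equation satisfied by the law of $m$ observations, and derive the two priors from it.

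Section "Method and theory" gives the model, the lower bounds, the tests and the resulting smallest size. Section "Conclusion" discusses the scope of the results. All proofs are in the Supplementary material, which follows the references.

## Method and theory

We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, $e_l$ for the $l$th coordinate vector, and $\mathrm i=\sqrt{-1}$. The relation $a\ll b$ means $a/b\to0$. Let $T_j$ be the Chebyshev polynomial of degree $j$. The affine map $\ell(\lambda)=(\kappa+1-2\lambda)/(\kappa-1)$ sends $[1,\kappa]$ onto $[-1,1]$, and

$$T_j(\ell(0))=(q^j+q^{-j})/2. \tag{2}$$

### Setting and problem

Each subpopulation $g=1,\dots,G$ supplies $m$ observations. All observations are independent, with

$$\mathbf x_i^{(g)}\sim N(0,\Sigma_g),\qquad P\big(y_i^{(g)}=1\mid \mathbf x_i^{(g)}\big)=\frac{1}{1+\exp(-[\mathbf x_i^{(g)}]^\top\beta^{(g)})}. \tag{3}$$

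We test the first of the $p$ covariates, so $\theta_g=\beta_1^{(g)}$. Sparsity and fusion are measured as in [1], by

$$S=\{1\}\cup\{j:\beta_j^{(g)}\ne0\text{ for some }g\},\qquad \Omega=\{(j,g,g'):g<g',\ \beta_j^{(g)}\ne\beta_j^{(g')}\}.$$

The parameter space consists of all $(\Sigma_g,\beta^{(g)})_{g\le G}$ with

$$I\preceq\Sigma_g\preceq\kappa I,\qquad \|\beta^{(g)}\|\le R,\qquad |S|\le s,\qquad |\Omega|\le\tilde s. \tag{4}$$

Let $k=\lfloor\min(s,\tilde s/G^2)\rfloor$. Then (4) allows the coefficients of the first $k$ covariates to differ between all subpopulations. The following condition is assumed throughout.

**Condition 1** The numbers $\kappa>1$, $R>0$, $m$ and $\rho>0$ are fixed as $G\to\infty$. The remaining quantities may depend on $G$, subject to $2\le s\le p\le e^{\sqrt G}$ and $\tilde s\ge G^2$.

The distances from the two null hypotheses are defined by

$$d_{\rm hom}^2=\min_c\frac1G\sum_{g}(\theta_g-c)^2,\qquad d_{\rm sig}^2=\frac1G\sum_g\theta_g^2 .$$

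For $d=d_{\rm hom}$ or $d=d_{\rm sig}$, the minimax testing risk is

$$\mathcal R(m,\rho)=\inf_\phi\Big\{\sup_{d=0}E\phi+\sup_{d\ge\rho}E(1-\phi)\Big\}.$$

The infimum is over all tests, the suprema are over (4), and an empty supremum is zero. Every statement below holds for both distances. The **smallest subpopulation size** $m_*(\rho)$ is the least $m$ for which $\mathcal R(m,\rho)\to0$. It is infinite if there is no such $m$.

### Lower bounds

The first theorem is our main result.

**Theorem 1** *There is $c_1=c_1(\kappa,R)>0$ with the following property. If $\log G\ll k$, then for every $m\ge1$ and every*

$$\rho\le c_1m^{-3}q^{m/2},$$

*we have $\mathcal R(m,\rho)\to1$.*

Below this level, no test improves asymptotically on guessing, even when $G$ is nearly exponential in $k$. The proof remains valid if $S$ is known and the linear predictors are observed without noise. The hypothesis is compatible with the fusion assumption $\tilde s\ll sG^2$ of [1]: one example is $s\asymp(\log G)^3$ and $\tilde s\asymp G^2(\log G)^2$.

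With fewer subpopulations there is a second obstruction, which applies to every fixed size. Its proof is a moment-matching argument in the spirit of [10,11,15].

**Theorem 2** *Suppose that $G\le k^\alpha$ for a fixed $\alpha>0$. There is $\rho_0=\rho_0(\alpha,\kappa,R)>0$ such that $\mathcal R(m,\rho_0)\to1$ for every $m$.*

### The proposed test

Let $J\ni1$ be a working set of at most $2s$ covariates. Within one subpopulation, write $w_i=(\mathbf x_i)_J$ and $\tilde y_i=2y_i-1$. We compute two statistics $(U,V)$ from $\lfloor m/2\rfloor$ observations, and an independent copy $(U',V')$ from another $\lfloor m/2\rfloor$. They define the quadratic

$$(U-cV)(U'-cV')=UU'-c(UV'+VU')+c^2VV'.$$

Clip its three coefficients to $[-G^{1/8},G^{1/8}]$ and average over the subpopulations. Call the result $\hat\Psi_J(c)$. Given a tolerance $\varepsilon$, we reject homogeneity when

$$\min_{J_1}\max_{J_2}\min_{|c|\le R}\hat\Psi_{J_1\cup J_2}(c)>2\varepsilon^2, \tag{5}$$

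where $J_1$ and $J_2$ range over sets of size at most $s$ that contain $1$. For significance, we set $c=0$.

**Lemma 1** *Suppose that $s\le G^{o(1)}$ and $\varepsilon\ge G^{-o(1)}$. Suppose also that, uniformly over (4), over subpopulations and over working sets $J\supseteq S$, we have $EU^2+EV^2\le G^{o(1)}$ and*

$$|E(U-cV)-W(\theta_g-c)|\le\varepsilon\quad\text{for all }|c|\le R, \tag{6}$$

*with a weight $W=W_{g,J}\ge W_0>0$. If $\rho\ge3\varepsilon/W_0$, both error probabilities of (5) tend to zero uniformly.*

We next choose $U$ and $V$. Let $J\supseteq S$, and let $\Sigma$ and $\beta$ be the restrictions of $\Sigma_g$ and $\beta^{(g)}$ to $J$. For a standard normal $\xi$, put

$$f(x)=\tanh(x/2),\qquad f_t(x)=Ef(x+\sqrt t\,\xi),\qquad a(t)=f_t'(0).$$

Stein's identity gives $E\tilde y_iw_i=a(t)\Sigma\beta$, where $t=\beta^\top\Sigma\beta\le\kappa R^2$. The attenuation factor $a(t)$ lies in $[a_0,1/2]$ for some $a_0=a_0(\kappa,R)>0$.

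To remove $\Sigma$, we use polynomial inversion as in [10]. Define $P(\lambda)=\sum_{i=0}^{j-1}P_i\lambda^i$ by $1-\lambda P(\lambda)=T_j(\ell(\lambda))/T_j(\ell(0))$, and set

$$U=\sum_{i=0}^{j-1}P_i\,e_1^\top(w_{i+1}w_{i+1}^\top)\cdots(w_2w_2^\top)\,w_1\tilde y_1, \tag{7}$$

where the matrix product is empty for $i=0$. This statistic uses $j$ observations, and its mean is close to $a(t)\theta_g$.

That is enough for significance. For homogeneity we must also account for $a(t)$, which differs between subpopulations. The next lemma does this with a number of observations that does not grow with the required accuracy.

**Lemma 2** *For every $\varepsilon'>0$ there is a real polynomial $V$ in $\tilde y_1$, $\tilde y_3$ and the inner products of $w_1,\dots,w_4$ such that*

$$|EV-a(\beta^\top\Sigma\beta)|\le\varepsilon'$$

*whenever $I\preceq\Sigma\preceq\kappa I$ and $\|\beta\|\le R$. The polynomial depends only on $(\varepsilon',\kappa,R)$ and not on the dimension.*

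These two statistics attain the exponent in Theorem 1.

**Theorem 3** *There is $C_1=C_1(\kappa,R)$ with the following property. If $\log s\ll\log G$, then $\mathcal R(m,\rho)\to0$ for every $m$ and every $\rho\ge C_1q^{m/2}$.*

Theorem 3 uses neither fusion nor a minimum signal condition. The next result shows that a growth restriction on $G$ is needed in Theorem 1. When $k\asymp s$, the restriction there is sharp up to a factor $\log s$.

**Theorem 4** *If $s\log s\ll\log G$, then $\mathcal R(2,\rho)\to0$ for every $\rho>0$. Under Condition 1 alone, $\mathcal R(1,\rho)\to1$ for every $\rho<R$.*

### The smallest subpopulation size

**Corollary 1** *The following statements hold for both homogeneity and significance.*

1. *If $\log G=O(\log k)$, then $m_*(\rho)=\infty$ for all sufficiently small $\rho$.*
2. *If $\log s\ll\log G\ll k$, then as $\rho\downarrow0$,*
$$m_*(\rho)=\frac{\log(1/\rho)}{\operatorname{artanh}(\kappa^{-1/2})}+O\big(\log\log(1/\rho)\big),$$
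*where the implied constant depends only on $\kappa$ and $R$.*
3. *If $s\log s\ll\log G$, then $m_*(\rho)=2$ for every $\rho<R$.*

For large $\kappa$, the leading term in the second case is about $\sqrt\kappa\log(1/\rho)$. The autoregressive design simulated in [1] has condition number close to $9$. For the class with $\kappa=9$ we have $q=1/2$, so to first order each halving of $\rho$ costs two more observations per subpopulation.

The exponent $m/2$ is a cost of heterogeneity of unknown sign. Against the alternative that every $\theta_g$ is at least $\rho$, one can average (7) itself with $j=m$. The argument for Theorem 3 then detects $\rho$ of order $q^m$.

## Conclusion

Subpopulations of fixed size can support consistent tests of (1) even when each has far fewer observations than nuisance coefficients. When their Gaussian covariance matrices are unknown and unrelated, the required size is logarithmic in $1/\rho$ over the whole range $\log s\ll\log G\ll k$. Corollary 1 identifies its leading constant.

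The results have several limits. They concern fixed departures, whereas the chi-squared calibration in [1] concerns growing subpopulations, so they do not contradict that work. Our parameter space bounds the Euclidean norm of the coefficients, while Theorem 1 of [1] bounds their $\ell_1$ norm. Our tests apply to that smaller class, but the lower bounds use the Euclidean ball. The test (5) searches over supports and uses a nonconstructive polynomial in Lemma 2, so it establishes attainability and is not a practical procedure.

We have not determined the polynomial factor between Theorems 1 and 3, or the smallest size in the range $k\lesssim\log G\lesssim s\log s$.

## References

1. Kim, H., Lee, E. R. & Park, S. Debiased inference for heterogeneous subpopulations in a high-dimensional logistic regression model. *Sci. Rep.* **13**, doi:10.1038/s41598-023-48903-x (2023).
2. Van de Geer, S., Bühlmann, P., Ritov, Y. & Dezeure, R. On asymptotically optimal confidence regions and tests for high-dimensional models. *Ann. Stat.* **42**, 1166–1202 (2014).
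3. Javanmard, A. & Montanari, A. Confidence intervals and hypothesis testing for high-dimensional regression. *J. Mach. Learn. Res.* **15**, 2869–2909 (2014).
4. Cai, T. T. & Guo, Z. Confidence intervals for high-dimensional linear regression: Minimax rates and adaptivity. *Ann. Stat.* **45**, 615–646 (2017).
5. Cai, T. T., Guo, Z. & Ma, R. Statistical inference for high-dimensional generalized linear models with binary outcomes. *J. Am. Stat. Assoc.* **118**, 1319–1332 (2023).
6. Liu, M., Xia, Y., Cho, K. & Cai, T. Integrative high dimensional multiple testing with heterogeneity under data sharing constraints. arXiv:2004.00816 (2020).
7. Bonhomme, S., Jochmans, K. & Weidner, M. A Neyman-orthogonalization approach to the incidental parameter problem in likelihood models. arXiv:2412.10304 (2026 version).
8. Dhaene, G. & Weidner, M. Approximate functional differencing. arXiv:2301.13736 (2023).
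9. Beyhum, J., Dhaene, G., Pakel, C. & Weidner, M. Approximate operator inversion for average effects in nonlinear panel models. arXiv:2605.05037 (2026).
10. Kong, W. & Valiant, G. Estimating learnability in the sublinear data regime. *Adv. Neural Inf. Process. Syst.* **31** (2018).
11. Verzelen, N. & Gassiat, E. Adaptive estimation of high-dimensional signal-to-noise ratios. *Bernoulli* **24**, 3683–3710 (2018).
12. Chen, X., Liu, L. & Mukherjee, R. Method-of-moments inference for GLMs and doubly robust functionals under proportional asymptotics. arXiv:2408.06103 (2024).
13. Kong, W., Somani, R., Song, Z., Kakade, S. & Oh, S. Meta-learning for mixed linear regression. In *Proceedings of the 37th International Conference on Machine Learning* (2020).
14. Tian, K., Kong, W. & Valiant, G. Learning populations of parameters. *Adv. Neural Inf. Process. Syst.* **30** (2017).
15. Lepski, O., Nemirovski, A. & Spokoiny, V. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Relat. Fields* **113**, 221–253 (1999).
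16. Stefanski, L. A. Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. *Commun. Stat. Theory Methods* **18**, 4335–4358 (1989).
17. Fox, J. T., Kim, K., Ryan, S. P. & Bajari, P. The random coefficients logit model is identified. *J. Econom.* **166**, 204–212 (2012).

## Supplementary material

### S1 A family of subpopulations

**Interpolation nodes.** Fix $L\ge2$, and let $\lambda_1,\dots,\lambda_L\in(1,\kappa)$ be the zeros of $T_L(\ell(\lambda))$. Let $\omega_l$ be the Lagrange weights for extrapolation to zero, so that

$$h(0)=\sum_{l=1}^L\omega_lh(\lambda_l)\quad\text{for every polynomial }h\text{ of degree less than }L. \tag{8}$$

In particular, $\sum_l\omega_l=1$. We have

$$|\omega_l|=\frac{T_L(\ell(0))}{|T_L'(\ell(\lambda_l))|\,\{\ell(0)-\ell(\lambda_l)\}}.$$

The two factors in the denominator are at least $L$ and $2/(\kappa-1)$. Hence (2) gives

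$$1\le\Lambda:=\sum_l|\omega_l|\le\kappa q^{-L}. \tag{9}$$

The identity $T_L'(1)/T_L(1)=L^2$ and the symmetry of the zeros give

$$\sum_l\frac1{\lambda_l-1}=\sum_l\frac1{\kappa-\lambda_l}=\frac{2L^2}{\kappa-1}. \tag{10}$$

**Parameters.** Let $N=\lfloor(k-1)/(2L)\rfloor$, which diverges in both lower-bound theorems. Let $\delta=c_0L^{-2}$, where $c_0=c_0(\kappa,R)\le1$ is small. A subpopulation is described by:

- a coefficient $\theta$ with $|\theta|\le\delta$;
- integers $n=(n_1,\dots,n_L)$ with $n_l\ge1$ and $\sum_ln_l=LN$;
- an orthogonal matrix $O$ of order $2LN$;
- a number $v$ and matrices $A_l=\begin{pmatrix}A_{l1}&A_{l2}\\A_{l2}&A_{l3}\end{pmatrix}$, $l\le L$.

Collect $v$ and the entries $A_{lj}$ in $\vartheta\in\mathbb R^{3L+1}$. We require $\|\vartheta-\vartheta_0\|\le\delta$, where $\vartheta_0$ has $v=(\kappa+1)/2$ and $A_l=3\delta I$. Thus $\delta I\preceq A_l\preceq5\delta I$.

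To generate one observation, take independent standard Gaussians $\xi_0\in\mathbb R$ and $\xi_l\in\mathbb R^{2n_l}$, and put

$$z=O\big(\sqrt{\lambda_l}\,\xi_l\big)_{l\le L},\qquad \binom{x}{\eta}=\sqrt v\,\xi_0\binom1\theta+\sum_lA_l^{1/2}\binom{\xi_{l1}}{\xi_{l2}}. \tag{11}$$

The covariates are $(x,z)$, followed by independent standard Gaussians with zero coefficients. The response is logistic with linear predictor $\eta$.

We check (4). By (11), $\eta=\theta x+\gamma^\top z$ with

$$\|\gamma\|^2=\sum_l\lambda_l^{-1}(-\theta,1)A_l(-\theta,1)^\top\le10L\delta .$$

So $\theta^2+\|\gamma\|^2\le R^2$ for small $c_0$. By Schur complements, the covariance of $(x,z)$ lies between $I$ and $\kappa I$ exactly when

$$v-1\ge\sum_l\frac{A_{l1}}{\lambda_l-1}\qquad\text{and}\qquad\kappa-v\ge\kappa\sum_l\frac{A_{l1}}{\kappa-\lambda_l}.$$

By (10), both inequalities hold for small $c_0$, independently of $L$. Only the first $k$ coefficients can be nonzero, so any $G$ such subpopulations satisfy $|S|\le s$ and $|\Omega|\le kG^2\le\tilde s$.

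**Reduction.** Under all our priors, $O$ is Haar distributed, independently of everything else and across subpopulations. Stack the $m$ observations as $x,\eta\in\mathbb R^m$ and $Z\in\mathbb R^{m\times2LN}$, and let $\Gamma=ZZ^\top$.

Given $(x,\eta,\Gamma)$, the matrix $Z$ is uniform among matrices with Gram matrix $\Gamma$, and the responses depend only on $\eta$. This conditional law is free of $(\theta,\vartheta,n)$. It therefore suffices to bound total variation distances between laws of $(x,\eta,\Gamma)$.

**Characteristic function.** For $\Xi\in\mathbb R^{m\times2}$ and a real symmetric $m\times m$ matrix $H$, define

$$D(\lambda)=\det(I-\mathrm i\lambda H),\qquad M(\lambda)=-\tfrac12\Xi^\top(I-\mathrm i\lambda H)^{-1}\Xi,\qquad Q=(1,\theta)M(0)(1,\theta)^\top.$$

A standard Gaussian $\xi\in\mathbb R^m$ satisfies

$$E\exp\big(\mathrm iu^\top\xi+\tfrac{\mathrm i}2\lambda\xi^\top H\xi\big)=D(\lambda)^{-1/2}\exp\big\{-\tfrac12u^\top(I-\mathrm i\lambda H)^{-1}u\big\}.$$

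Applying this to each Gaussian coordinate in (11), we obtain

$$\Phi_n:=E\exp\big\{\mathrm i\operatorname{tr}(\Xi^\top[x,\eta])+\tfrac{\mathrm i}2\operatorname{tr}(H\Gamma)\big\}
=\prod_lD(\lambda_l)^{-n_l}\exp\Big\{vQ+\sum_l\operatorname{tr}\big(A_lM(\lambda_l)\big)\Big\}. \tag{12}$$

We use the right side to define $\Phi_n$ for any integer vector $n$.

### S2 Proof of Theorem 1

Take $L=m+1$.

**Step 1: an exact equation.** Write $\partial_{lj}=\partial/\partial A_{lj}$ and

$$\mathcal M_l=(4v^2\partial_v+2v)\partial_{l3}-v^2(4\partial_{l1}\partial_{l3}-\partial_{l2}^2).$$

We claim that for every integer vector $\nu$,

$$\sum_l\omega_l\,(\partial_\theta^2-\mathcal M_l)\,\Phi_{\nu-e_l}=0. \tag{13}$$

Put $h(\lambda)=(4v^2Q+2v)M_{22}(\lambda)-4v^2\det M(\lambda)$. Since

$$(\partial_\theta Q)^2=4\{QM_{22}(0)-\det M(0)\},\qquad\partial_\theta^2Q=2M_{22}(0),$$

differentiating (12) gives

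$$\partial_\theta^2\Phi_n=h(0)\Phi_n,\qquad\mathcal M_l\Phi_n=h(\lambda_l)\Phi_n .$$

Let $t_1,\dots,t_m$ be the eigenvalues of $H$. In an eigenbasis of $H$, $M_{22}(\lambda)$ is a linear combination of the functions $(1-\mathrm i\lambda t_i)^{-1}$. By the Cauchy–Binet formula, $\det M(\lambda)$ is a linear combination of the functions

$$(1-\mathrm i\lambda t_i)^{-1}(1-\mathrm i\lambda t_j)^{-1},\qquad i<j.$$

Hence $D(\lambda)\{h(0)-h(\lambda)\}$ is a polynomial of degree at most $m$, and it vanishes at zero. By (8),

$$\sum_l\omega_lD(\lambda_l)\{h(0)-h(\lambda_l)\}=0 .$$

Multiplying by $\Phi_\nu$ and using $\Phi_{\nu-e_l}=D(\lambda_l)\Phi_\nu$ proves (13).

**Step 2: two signed priors with the same mixture.** For $0<r\le\delta$, define

$$u=\Big(1-\frac{\|\vartheta-\vartheta_0\|^2}{\delta^2}-\frac{|\theta|}r\Big)_+,\qquad b=u^3 .$$

The function $b$ is supported on admissible parameters and is twice continuously differentiable in $\vartheta$. Its first and second partial derivatives in $\vartheta$ are bounded by $30\delta^{-2}u$. The formal adjoint of $\mathcal M_l$ therefore satisfies

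$$|\mathcal M_l^*b|\le C_0\delta^{-2}u \tag{14}$$

for some $C_0=C_0(\kappa)\ge1$. In the sense of distributions,

$$\partial_\theta^2b=6r^{-2}u-6r^{-1}u^2\,\mathbb D_0,$$

where $\mathbb D_0$ is the unit mass at $\theta=0$. We choose $r=\delta/\sqrt{C_0\Lambda}$.

For integer vectors, define

$$\pi_0(n)=\exp\Big\{-\frac1{8\Lambda}\sum_l|n_l-N|\Big\},\qquad\pi(n)=\pi_0(n)\mathbf 1\{\min_ln_l\ge2\},\qquad\bar\pi(n)=\sum_l\omega_l\pi(n+e_l).$$

Multiply (13) by $\pi(\nu)b$, integrate by parts in $(\theta,\vartheta)$, and sum over the finitely many $\nu$ with $\pi(\nu)>0$ and $\sum_l\nu_l=LN+1$. Every index $n=\nu-e_l$ that occurs is admissible. We obtain $\int\Phi\,d\mu_1=\int\Phi\,d\mu_0$, where

$$\mu_1(n,d\theta,d\vartheta)=\Big\{6r^{-2}u\,\bar\pi(n)-\sum_l\omega_l\pi(n+e_l)\mathcal M_l^*b\Big\}\,d\theta\,d\vartheta,$$

$$\mu_0(n,d\theta,d\vartheta)=6r^{-1}u^2\,\bar\pi(n)\,\mathbb D_0(d\theta)\,d\vartheta .$$

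These finite signed measures do not depend on $(\Xi,H)$. By uniqueness of characteristic functions, they induce exactly the same signed mixture of laws of $(x,\eta,\Gamma)$. In particular, they have equal total mass.

**Step 3: positivity.** Call $n$ interior if $\min_ln_l\ge2$. For interior $n$,

$$|\pi(n+e_l)/\pi_0(n)-1|\le1/(4\Lambda).$$

Since $\sum_l\omega_l=1$, it follows that $\bar\pi(n)/\pi_0(n)\in[3/4,5/4]$. By (14) and the choice of $r$,

$$\Big|\sum_l\omega_l\pi(n+e_l)\mathcal M_l^*b\Big|\le\tfrac54r^{-2}u\,\pi_0(n).$$

Thus, on interior $n$, the measure $\mu_0$ is nonnegative and the density of $\mu_1$ satisfies

$$3r^{-2}u\,\pi_0(n)\le\frac{d\mu_1}{d\theta\,d\vartheta}\le9r^{-2}u\,\pi_0(n). \tag{15}$$

Restrict $\mu_0$ and $\mu_1$ to interior $n$, and normalize them to probability measures $\Pi_0$ and $\Pi_1$.

There are at most $(LN)^L$ discarded values of $n$, and each has $\pi_0(n)\le e^{-(N-1)/(8\Lambda)}$. The discarded parts therefore have total variation $O(N^Le^{-N/(8\Lambda)})$, with a constant depending only on $(m,\kappa,R)$. The retained masses are bounded away from zero, because $\pi_0(N,\dots,N)=1$. By Step 2, the laws of one subpopulation under $\Pi_0$ and $\Pi_1$ are within total variation

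$$O(N^Le^{-N/(8\Lambda)})=o(1/G).$$

The last equality holds because $L$ and $\Lambda$ are fixed and $N\asymp k\gg\log G$. If the $G$ subpopulations are drawn independently from either prior, the two laws of the complete data are therefore within total variation $o(1)$.

**Step 4: separation.** Under $\Pi_0$, all $\theta_g$ vanish, so both null hypotheses hold. Under $\Pi_1$, the variable $\theta$ is symmetric, because $b$ is even in $\theta$, and it is bounded by $r$.

The integral $\int u\,d\vartheta$ is proportional to $(1-|\theta|/r)_+^{\,j}$ with $j=(3L+3)/2$. The corresponding probability density has second moment

$$\frac{2r^2}{(j+2)(j+3)}\ge\frac{r^2}{8L^2}.$$

By (15), $E_{\Pi_1}\theta^2\ge r^2/(24L^2)$. Chebyshev's inequality now gives $d_{\rm sig}\ge d_{\rm hom}\ge r/(5L)$ with probability tending to one. Together with Step 3, this shows that every test has total error at least $1-o(1)$ when $\rho\le r/(5L)$.

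Finally, (9) gives

$$\frac r{5L}\ge\frac{c_0\,q^{(m+1)/2}}{5(m+1)^3\sqrt{C_0\kappa}}\ge c_1m^{-3}q^{m/2}.\qquad\blacksquare$$

### S3 Proof of Theorem 2

Use section S1 with $L=\lceil2\alpha\rceil+2$, all $n_l=N$, and $v=(\kappa+1)/2$. For $\theta\in\{0,r\}$, set

$$A_l=3\delta I-v\omega_lB_\theta,\qquad B_\theta=\begin{pmatrix}0&\theta\\\theta&\theta^2\end{pmatrix}.$$

These parameters are admissible for some $r=r(\alpha,\kappa,R)>0$, which does not depend on $m$. The constants $C$ below may depend on $m$.

The two exponents in (12) differ by

$$v\operatorname{tr}\Big[B_r\Big\{M(0)-\sum_l\omega_lM(\lambda_l)\Big\}\Big].$$

Expanding $(1-\mathrm i\lambda t)^{-1}$ as a finite geometric series and using (8), we get

$$\Big|1-\sum_l\frac{\omega_l}{1-\mathrm i\lambda_lt}\Big|\le\Lambda(\kappa|t|)^L\qquad(t\in\mathbb R).$$

So the exponents differ by at most $C\|\Xi\|^2\|H\|^L$.

Since $\operatorname{Re}M(\lambda)=-\frac12\Xi^\top(I+\lambda^2H^2)^{-1}\Xi$ and $A_l\succeq\delta I$, both exponents have real part at most $-\|\Xi\|^2/\{C(1+\|H\|^2)\}$. Also $|D(\lambda_l)|^2\ge1+\|H\|^2$. The characteristic functions therefore differ by at most

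$$C\|\Xi\|^2\|H\|^L(1+\|H\|^2)^{-N/2}\exp\Big\{-\frac{\|\Xi\|^2}{C(1+\|H\|^2)}\Big\}.$$

Replace $\Gamma$ by $(\Gamma-E\Gamma)/\sqrt N$. The centering is the same under both laws, so this replaces $H$ by $H/\sqrt N$ in the bound. After integration in $\Xi$, the squared $L^2$ norm of the difference is at most

$$CN^{-L}\int\|H\|^{2L}(1+\|H\|^2/N)^{m+2-N}\,dH=O(N^{-L}).$$

By Plancherel's theorem, the difference of the two laws has a density with $L^2$ norm $O(N^{-L/2})$.

The standardized vector has fixed dimension, and its moments of every order are bounded in $N$. Apply the Cauchy–Schwarz inequality on a centered ball of volume $N$, and Markov's inequality outside it. The total variation distance is $O(N^{-(L-1)/2})$. This is $o(1/G)$, because $N\asymp k$ and $(L-1)/2>\alpha$.

Give $\lfloor G/2\rfloor$ subpopulations $\theta=r$ and the rest $\theta=0$. The law of the data is within total variation $o(1)$ of its law when all $\theta_g=0$, while $d_{\rm sig}\ge d_{\rm hom}\to r/2$. Take $\rho_0=r/3$. $\blacksquare$

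### S4 Proofs for the tests

**Proof of Lemma 1.** For $J\supseteq S$, the mean of the unclipped average is

$$\Psi_J(c)=G^{-1}\sum_g\{E(U_g-cV_g)\}^2 .$$

Each coefficient of the quadratic has second moment at most $G^{o(1)}$, so clipping changes its mean by at most $G^{-1/8+o(1)}$. By Hoeffding's inequality, each clipped average differs from its mean by more than $G^{-1/16}$ with probability at most $2\exp(-G^{5/8}/2)$.

There are at most $p^{2s}\le\exp(G^{1/2+o(1)})$ working sets. Hence, with probability tending to one uniformly over (4),

$$\max_{J\supseteq S}\ \sup_{|c|\le R}|\hat\Psi_J(c)-\Psi_J(c)|=O(G^{-1/16})=o(\varepsilon^2).$$

Under the null hypothesis, take $J_1=S$ and let $c$ be the common value of the $\theta_g$. Then (6) gives $\Psi_{J_1\cup J_2}(c)\le\varepsilon^2$ for every $J_2$, so the test accepts.

Under the alternative, take $J_2=S$. For every $J_1$ and every $c$ used by the test, (6) and the triangle inequality give

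$$\Psi_{J_1\cup J_2}(c)^{1/2}\ge W_0\rho-\varepsilon\ge2\varepsilon,$$

so the test rejects. $\blacksquare$

**Proof of Lemma 2.** *Step 1: moments available from four observations.* We add an independent imaginary Gaussian to cancel the unknown covariance, a device from the measurement error literature [16]. Let $\zeta=w_1+\mathrm iw_2$ and $\zeta'=w_3+\mathrm iw_4$. For a real vector $u$, Gaussian tilting gives

$$E\,\tilde y_1e^{u^\top\zeta}=E\,f(\beta^\top w_1)e^{u^\top w_1-u^\top\Sigma u/2}=f_t(u^\top\Sigma\beta).$$

Differentiating at $u=0$ gives $E\,\tilde y_1\zeta^{\otimes j}=f_t^{(j)}(0)(\Sigma\beta)^{\otimes j}$. Write $\tau=\|\Sigma\beta\|$. For odd $j$ and $l$, independence yields

$$E\Big[\tilde y_1\tilde y_3(\zeta^\top\zeta)^{(j-1)/2}(\zeta^\top\zeta')(\zeta'^\top\zeta')^{(l-1)/2}\Big]=f_t^{(j)}(0)f_t^{(l)}(0)\,\tau^{j+l}. \tag{16}$$

The pair $(t,\tau)$ belongs to the compact set

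$$\mathcal K=\{(t,\tau):0\le t\le\kappa R^2,\ \tau\ge0,\ t\le\tau^2\le\kappa t\},$$

which does not depend on the dimension. It suffices to show that the constant function and the functions in (16) span a dense subspace of $C(\mathcal K)$. We can then approximate $a(t)$ uniformly and take the real part of the corresponding statistic.

*Step 2: a Fourier identity.* Let a finite signed measure $\nu$ on $\mathcal K$ annihilate these functions. By the Hahn–Banach and Riesz theorems, we must show that $\nu=0$.

The function $f$ is holomorphic and bounded by one on $|\operatorname{Im}x|\le1$. Thus

$$(x,x')\mapsto\int f_t(\tau x)f_t(\tau x')\,d\nu$$

is real analytic on $\mathbb R^2$. All its derivatives at the origin vanish, by the assumption on $\nu$ and because $f_t$ is odd. So it is identically zero.

For $\tau>0$, the function $\tau f_t'(\tau x)/2$ is the density of $(X+\sqrt t\,\xi)/\tau$, where $X$ is standard logistic. The characteristic function of $X$ is $\chi(z)=\pi z/\sinh(\pi z)$. Differentiate once in each of $x$ and $x'$, and take Fourier transforms. With $\varrho=t/\tau^2\in[1/\kappa,1]$, we get

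$$\int_{\tau>0}\chi(z/\tau)\chi(z'/\tau)\,e^{-\varrho(z^2+z'^2)/2}\,d\nu=0 \tag{17}$$

for real $z,z'$. Since $\chi$ is bounded and holomorphic on the sector $|\arg z|<\pi/3$, identity (17) extends to all $z,z'$ in this sector.

*Step 3: uniqueness.* Let $\nu_j$ be the $\tau$-marginal of $\varrho^j\nu$ on $\{\tau>0\}$. We show by induction that $\nu_j=0$ for all $j\ge0$.

Suppose this holds for all smaller indices. Expand the exponential in (17), divide by $(z^2+z'^2)^j$, and let $(z,z')\to(re^{\mathrm i\pi/4},re^{-\mathrm i\pi/4})$, where $z^2+z'^2=0$. This gives

$$\int K(r/\tau)\,d\nu_j(\tau)=0\quad\text{for all }r>0,\qquad K(r)=|\chi(re^{\mathrm i\pi/4})|^2 .$$

The function $K$ is smooth, equals one at zero and decays exponentially. Hence $K_1(x)=K(e^x)-K(2e^x)$ is not identically zero and decays exponentially as $|x|\to\infty$. Its Fourier transform is therefore real analytic and has only isolated zeros.

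The last display shows that the convolution of $K_1$ with the image of $\nu_j$ under $\tau\mapsto\log\tau$ vanishes. The Fourier transform of that image is continuous and vanishes on a dense set. Thus $\nu_j=0$.

Polynomials in $\varrho$ are dense in $C[1/\kappa,1]$, so $\nu$ vanishes on $\{\tau>0\}$. The only other point of $\mathcal K$ is $(0,0)$, and it has no mass because $\nu$ annihilates constants. $\blacksquare$

**Proof of Theorem 3.** Taking $C_1$ large makes the alternative empty for $m<10$. For $m\ge10$, let $j=\lfloor m/2\rfloor-4$. Use $U$ from (7), and compute $V$ from four further observations by Lemma 2 with $\varepsilon'=q^j$.

By independence, $EU=a(t)\,e_1^\top P(\Sigma)\Sigma\beta$. By (2), $|1-\lambda P(\lambda)|\le2q^j$ on $[1,\kappa]$. Since $a(t)\le1/2$,

$$|EU-a(t)\theta_g|\le Rq^j.$$

Thus (6) holds with $W=a(t)$, $W_0=a_0$ and $\varepsilon=2Rq^j$.

Both statistics are bounded by a fixed polynomial in the norms $\|w_i\|$, and $\|w_i\|^2$ is stochastically smaller than $\kappa\chi^2_{2s}$. Their second moments are therefore at most a fixed power of $s$, which is $G^{o(1)}$. Lemma 1 applies when $\rho\ge6Rq^j/a_0$. This holds for $\rho\ge C_1q^{m/2}$ once $C_1\ge6Rq^{-9/2}/a_0$. $\blacksquare$

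**Proof of Theorem 4.** We use derivatives at the origin of the covariate space, as in identification arguments for random-coefficient logit models [17].

Let $J\supseteq S$ and $d=|J|\le2s$. Let $\varphi$ be the density of $w_1$, and put $\varphi_1(w)=\varphi(w)f(\beta^\top w)$. Then

$$W:=\varphi(0)\ge W_0:=(2\pi\kappa)^{-s},\qquad2\,\partial_1\varphi_1(0)=W\theta_g .$$

Shift the contour in the Fourier integral at frequency $u$ by $\mathrm iu/(R\|u\|)$. Since $|f|\le1$ on $|\operatorname{Im}x|\le1$ and $\Sigma\succeq I$,

$$|\hat\varphi(u)|,\ |\hat\varphi_1(u)|\le e^{1/(2R^2)}e^{-\|u\|/R}.$$

Define

$$K_B(w)=(2\pi)^{-d}\int_{\|u\|\le B}e^{\mathrm iu^\top w}du,\qquad V=K_B(w_1),\qquad U=-2\tilde y_1\,\partial_1K_B(w_1).$$

Fourier inversion gives, with constants depending only on $R$,

$$|EV-W|+|EU-W\theta_g|\le C\int_{\|u\|>B}(1+\|u\|)e^{-\|u\|/R}du\le\exp\Big(-\frac B{2R}+C's\log s\Big).$$

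Take $B=C''s^2$, with $C''=C''(\rho,\kappa,R)$ large. Then (6) holds with $\varepsilon=\rho W_0/3=G^{-o(1)}$. Moreover,

$$|U|,\ |V|\le2B^{2s+1}=e^{O(s\log s)}=G^{o(1)}.$$

Both statistics use a single observation, so Lemma 1 gives $\mathcal R(2,\rho)\to0$.

For $m=1$, take $\Sigma_g=I$ and $\beta^{(g)}=\pm Re_1$ with independent fair signs. Since $f$ is odd, the data have exactly the same law as when all $\beta^{(g)}=0$. On the other hand, $d_{\rm sig}=R$ and $d_{\rm hom}\to R$ in probability. Hence $\mathcal R(1,\rho)\to1$ for $\rho<R$. $\blacksquare$

### S5 Proof of Corollary 1

The first and third statements follow from Theorems 2 and 4. For the second, note that $\log(1/q)=2\operatorname{artanh}(\kappa^{-1/2})$. For small $\rho$, Theorem 3 gives

$$m_*(\rho)\le\frac{2\log(C_1/\rho)}{\log(1/q)}+1 .$$

Theorem 1 gives $\rho>c_1m_*^{-3}q^{m_*/2}$, that is,

$$m_*(\rho)>\frac{2\log(c_1/\rho)-6\log m_*(\rho)}{\log(1/q)} .$$

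By the first bound, $\log m_*(\rho)=O(\log\log(1/\rho))$. Substituting this in the second completes the proof. $\blacksquare$
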